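# Almost Sure Convergence of the HS-PRP-Type Hybrid Conjugate Gradient Method with Random Wolfe–Powell Steps to a Local Minimizer of a Generic Coercive Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the standard Wolfe–Powell line search, the hybrid conjugate gradient (CG) method of Wu, Zhu, and Yin is known to satisfy $\liminf_k\|g_k\|=0$, which does not exclude saddle points. In this paper, the stepsize is drawn at random among the Wolfe–Powell steps, with Armijo parameter below $1/2$. We prove that, from every noncritical starting point, the iterates then converge almost surely and R-linearly to a strict local minimizer. The objective is assumed to be $C^3$ with a bounded level set. Its critical points must be nondegenerate with distinct values, and its saddle points must satisfy an explicit condition on third derivatives. These conditions on the critical points hold after almost every perturbation by a polynomial of degree at most three. The search direction is unchanged: no restart, added noise, or Hessian information is used. Two examples show that neither the randomness nor the third-order condition can be omitted.

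## 1. Introduction

Consider the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ has a continuous gradient $g$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method for (1) takes the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{2}$$
A stepsize $\alpha_k>0$ is a standard (weak) Wolfe–Powell (WWP) step if
$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{3}$$
$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{4}$$
with fixed $0<\delta<\sigma<1$. Three classical choices of $\beta_k$ are those of Hestenes–Stiefel (HS) [1], Fletcher–Reeves (FR) [2], and Polak–Ribière–Polyak (PRP) [3, 4]:
$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.\tag{5}$$

Wei et al. [5] changed the PRP numerator so that it is nonnegative. Dai and Wen [6] added a term to the denominator that enforces sufficient descent. Wu, Zhu, and Yin [7] combined these ideas with the HS formula in the hHPR method,
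$$\beta_k=\min\left\{|\beta_k^{\rm HS}|,\ \frac{\|g_k\|^2(1-\cos\theta_k)}{\|g_{k-1}\|^2+\gamma|g_k^Td_{k-1}|}\right\},\qquad\gamma>2,\tag{6}$$
where $\theta_k$ is the angle between $g_k$ and $g_{k-1}$. Using the theory of Gilbert and Nocedal [8], they proved
$$\liminf_{k\to\infty}\|g_k\|=0\tag{7}$$
for WWP steps, a bounded level set, and a Lipschitz gradient. For a different, capped PRP-type parameter, Li et al. [9] obtained $g_k\to0$ without Lipschitz continuity. Results of this kind do not distinguish minimizers from saddle points.

Avoidance of saddle points has mainly been proved in three ways.

- (a) *Random initialization.* Stable manifold arguments give avoidance from almost every starting point for gradient descent [10] and the heavy-ball method [11] with fixed parameters. Muşat and Boumal [12] explain why line searches fall outside this framework. They treat gradient descent with a modified Armijo rule whose stepsize eventually becomes constant.
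- (b) *Random directions.* Noise with a component of negative curvature drives stochastic gradient methods away from saddle points [13, 14]. Chen, Li, and Lu [15] proved almost sure escape, under generic assumptions, for coordinate descent with random coordinates and random stepsizes.
- (c) *Second-order information*, as in the Newton-CG method of [16].

The works closest to ours are [12] and [15]. Neither covers a nonlinear CG method, in which both $\alpha_k$ and $\beta_k$ depend on the iterates and need not stabilize.

We show that for the hHPR method, a random choice among the WWP steps is generically enough. Call a critical point $x^*$ a *nondegenerate saddle* if $H=\nabla^2f(x^*)$ is nonsingular and has a negative eigenvalue. Call such a point *coupled* if, for every eigenvector $v$ of $H$ with a positive eigenvalue, there is an eigenvector $e$ with a negative eigenvalue such that
$$D^3f(x^*)[e,v,v]\ne0.\tag{8}$$

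Our main result is Theorem 1(c). Suppose that $f$ is $C^3$ with a bounded level set, that its critical points there are nondegenerate with distinct values, and that its saddles are coupled. If $\delta<1/2$ and the WWP steps are drawn at random, then (7) improves to almost sure R-linear convergence of the whole sequence to a strict local minimizer. This holds from *every* noncritical starting point. No such statement is possible for gradient descent with a small fixed step, where a saddle attracts its whole stable manifold. The values $\delta=0.01$, $\sigma=0.1$, $\gamma=3$ used in [7] are covered. We know of no earlier published result on saddle avoidance for a nonlinear CG method with Wolfe–Powell steps.

The paper is arranged as follows. Section 2 states the algorithm and its basic inequalities. Section 3 proves convergence. Section 4 shows that the assumptions are generic and gives two examples.

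## 2. The Algorithm

Throughout, $f$ is bounded below; this follows from Assumption 1(i) in Section 3. We run the method of [7] with tolerance zero.

**Algorithm 1** (hHPR method).

- Step 0: choose $x_1$, $\gamma>2$, and $0<\delta<\sigma<1$. Put $k=1$.
- Step 1: if $g_k=0$, stop. Otherwise form $d_k$ from (2) and (6).
- Step 2: select a WWP step $\alpha_k$.
- Step 3: put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

A *run* is any sequence that Algorithm 1 can produce. Step 2 may be carried out as follows.

**Random WWP search.** Double a positive trial value until it reaches a number $b_k$ at which (3) fails. Then draw independent uniform samples from $(0,b_k)$ and accept the first WWP step.

The trial value may be any Borel function of the past. The doubling stops because $f$ is bounded below and $g_k^Td_k<0$ (Lemma 1).

Let $W_k$ be the set of WWP steps in $(0,b_k)$. The function $f(x_k+\alpha d_k)-f(x_k)-\delta\alpha g_k^Td_k$ has a negative minimum over $[0,b_k]$, attained at an interior point. Both (3) and (4) hold strictly at that point. Hence $W_k$ has positive Lebesgue measure $|W_k|$, and the accepted step is uniform on $W_k$.

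More generally, we call a line search *randomized* if there is $c>0$ with the following property. Given any past, the law of $\alpha_k$ is atomless, is concentrated on WWP steps, and is at least $c$ times the uniform law on $W_k$. This law is assumed to depend measurably on the past.

Put $M=1-2/\gamma$, $r_k=\|d_k\|/\|g_k\|$, and $u_k=d_k/\|d_k\|$. In the next lemma, (9) is from [7], and (11) is an observation of Gilbert and Nocedal [8].

**Lemma 1.** *Every run satisfies*
$$g_k^Td_k\le-M\|g_k\|^2,\qquad 0\le\beta_k\le\min\Big\{|\beta_k^{\rm HS}|,\ \frac{\|g_k\|^2}{\|g_{k-1}\|^2}(1-\cos\theta_k)\Big\},\tag{9}$$
$$r_k\le1+\frac{\|g_k\|}{\|g_{k-1}\|}(1-\cos\theta_k)\,r_{k-1}\le1+\frac{\|y_{k-1}\|^2}{2\|g_{k-1}\|^2}\,r_{k-1},\tag{10}$$
$$\|u_k-u_{k-1}\|\le2/r_k,\tag{11}$$
$$f(x_k)-f(x_{k+1})\ge\frac{\delta M\|g_k\|\|s_k\|}{r_k},\qquad\|y_k\|\ge\frac{(1-\sigma)M\|g_k\|}{r_k}.\tag{12}$$

*Proof.* If $d_{k-1}$ is a descent direction, then (4) gives $d_{k-1}^Ty_{k-1}>0$, so (6) is defined. It gives the bounds on $\beta_k$ and also $\beta_k|g_k^Td_{k-1}|\le(2/\gamma)\|g_k\|^2$. Thus (9) follows by induction.

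Inequality (10) follows from (2), (9), and $\|y_{k-1}\|^2\ge2\|g_k\|\|g_{k-1}\|(1-\cos\theta_k)$.

Next, $u_k=-g_k/\|d_k\|+tu_{k-1}$ for some $t\ge0$. Taking norms gives $|1-t|\le1/r_k$, and (11) follows.

Finally, (12) follows from (3), (4), and (9). □

## 3. Convergence

We use the following hypotheses.

**Assumption 1.**

- (i) $f$ is $C^1$, and $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.
- (ii) Distinct critical points in $\Omega$ have distinct values of $f$.
- (iii) $f$ is $C^3$, its Hessian is nonsingular at every critical point in $\Omega$, and every saddle in $\Omega$ is coupled.

The first lemma is preparatory. It adapts the idea of [8] that long search directions turn slowly.

**Lemma 2.** *Under Assumption 1(i), every infinite run has a critical accumulation point. If (ii) also holds, the run converges to that point.*

*Proof.* Let $A\subset\Omega$ be the compact set of accumulation points, and let $\bar x\in A$ with $g(\bar x)\ne0$. We show that $\bar x$ lies strictly between two points of $A$.

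Choose a closed ball $U$ of radius $\eta>0$ about $\bar x$ on which $g\neq0$ and $\|g(x')-g(x)\|\le\|g(x)\|$ for all $x,x'\in U$. By (10),
$$r_{k+1}\le1+r_k/2\qquad\text{whenever }x_k,x_{k+1}\in U.\tag{13}$$

We have $r_k\to\infty$ as $k\to\infty$ through the indices with $x_k\in U$. Indeed, along a subsequence of these indices with bounded $r_k$, the first inequality in (12) would give $s_k\to0$. Uniform continuity of $g$ on $\Omega$ would then give $y_k\to0$, contrary to the second inequality. In view of (13), the run therefore leaves $U$ infinitely often.

Let $x_{k_\nu}\to\bar x$. Let $[p_\nu,q_\nu]\ni k_\nu$ be the maximal block of consecutive indices whose iterates lie in $U$; then $p_\nu\to\infty$. For large $\nu$, (13) gives $r_{j+1}\le2r_j/3$ for $p_\nu\le j<q_\nu$. Hence
$$\sum_{j=p_\nu}^{q_\nu}\frac1{r_j}\le\frac3{r_{q_\nu}}\to0.$$
By (11), along a subsequence all of $u_{p_\nu-1},\dots,u_{q_\nu}$ converge uniformly to one unit vector $u$. We may also assume $x_{p_\nu-1}\to x'$ and $x_{q_\nu+1}\to x''$. Then $x'=\bar x-t'u$ and $x''=\bar x+t''u$ with $t',t''\ge\eta$, as required.

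By strict convexity of the squared norm, any point of $A$ that is farthest from a given point must be critical. In particular, $A$ contains a critical point $x^*$. Since $f$ is constant on $A$, (ii) forces a point of $A$ farthest from $x^*$ to equal $x^*$. So $A=\{x^*\}$. □

In Lemmas 3–7 we fix a nondegenerate saddle $x^*$ of a $C^3$ function $f$. We normalize $x^*=0$ and $f(0)=0$, and put $H=\nabla^2f(0)$.

**Lemma 3.** *There are a ball $B$ about $0$ and a constant $C\geq1$ with the following property. If an infinite run converges to $0$ and $x_j\in B$ for all $j\ge k$, then*

- *(a) $\|x_j\|\le C\|x_k\|$ for all $j\ge k$;*
- *(b) $|e^Tx_k|\le C\big(\|x_k\|^2+|e^T(d_k+g_k)|\big)$ for every unit eigenvector $e$ of $H$ with a negative eigenvalue;*
- *(c) $\liminf_j r_j<\infty$.*

*Proof.* Choose $\lambda>0$ such that all negative eigenvalues are at most $-\lambda$. Let $\{e_i\}$ be an orthonormal eigenbasis of the negative subspace of $H$, and put $\Lambda(x)=\max_i|e_i^Tx|$. On a small ball,
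$$\|g(x)-Hx\|\le C_1\|x\|^2,\qquad c_1\|x\|^2-C_1\Lambda(x)^2\le f(x)\le C_1\|x\|^2,$$
with positive constants $c_1,C_1$. Put $C_2=C_1/c_1$, and take $B$ inside this ball with radius less than $\lambda/(2C_1C_2)$. Since $f(x_j)\le f(x_k)$,
$$\|x_j\|^2\le C_2\big(\|x_k\|^2+\Lambda(x_j)^2\big)\qquad(j\ge k).\tag{14}$$

(a) Suppose that $\bar\Lambda=\max_{j\ge k}\Lambda(x_j)>\|x_k\|$. Let $J>k$ be the first index attaining this maximum, and choose $e=\pm e_i$ with $e^Tx_J=\bar\Lambda$. Then $e^Td_{J-1}>0$. Since $\beta_J\ge0$, (14) yields
$$e^Td_J\ge-e^Tg_J\ge\lambda\bar\Lambda-2C_1C_2\bar\Lambda^2>0.$$
Thus $\Lambda(x_{J+1})>\bar\Lambda$, which is impossible. So $\bar\Lambda\le\|x_k\|$, and $\|x_j\|^2\le2C_2\|x_k\|^2$.

(b) Choose the sign of $e$ so that $e^Tx_k\ge0$. Suppose that
$$\lambda e^Tx_k>2C_1C_2\|x_k\|^2+|e^T(d_k+g_k)|.$$
By the bound just proved, $-e^Tg_j>|e^T(d_k+g_k)|$ whenever $j\ge k$ and $e^Tx_j\ge e^Tx_k$. Hence $e^Td_k>0$. By induction, using $\beta_j\ge0$, we get $e^Td_j>0$ and $e^Tx_j\ge e^Tx_k>0$ for all $j\ge k$. This contradicts $x_j\to0$.

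(c) Suppose that $r_j\to\infty$. Choose $k_\nu\to\infty$ with $r_{k_\nu}\le r_j$ for all $j\ge k_\nu$. Write $r_j-1=r_j(1-1/r_j)$ in (10) and multiply $N$ consecutive inequalities. For each fixed $N$, this gives
$$\liminf_{\nu\to\infty}\ \frac{\|g_{k_\nu+N}\|}{\|g_{k_\nu}\|}\prod_{i=1}^N(1-\cos\theta_{k_\nu+i})\ge1.\tag{15}$$
By (a) and a diagonal argument, we may assume that $u_{k_\nu}\to u$ and $x_{k_\nu+i}/\|x_{k_\nu}\|\to z_i$ for every $i\ge0$. Here $\|z_0\|=1$ and $\|z_i\|\le C$.

By (15), every $Hz_i$ is nonzero, and the angles $\phi_i$ between $Hz_{i-1}$ and $Hz_i$ satisfy
$$\prod_{i=1}^N(1-\cos\phi_i)\ge\frac{\|Hz_0\|}{C\|H\|}>0\qquad\text{for all }N.$$
By (11), $z_i=z_0+t_iu$ with $t_i$ nondecreasing. The points $Hz_i$ thus move monotonically along a line, so $\sum_i\phi_i\le\pi$. The product then tends to zero, a contradiction. □

From now on, the line search is randomized and $\delta<1/2$. Put $\tau_-=1-\sigma$ and $\tau_+=2(1-\delta)$. Then
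$$\tau_-<1<\tau_+,\qquad2\tau_-<\tau_+.\tag{16}$$
Fix $k_0$. Let $E$ be the event that the run is infinite, converges to $0$, and lies in $B$ from index $k_0$ on. **In Lemmas 4–6 we suppose that $P(E)>0$.** Lemma 7 derives a contradiction when the saddle is coupled.

A *history* $h$ is a finite initial part of a run. Let $K_h$ be the law of the next stepsize, $P_h$ the law of the run continued from $h$, and $h\alpha$ the extension of $h$ by the step $\alpha$. These are defined for every history that has not stopped, and
$$P_h(E)=\int P_{h\alpha}(E)\,K_h(d\alpha).\tag{17}$$
The integrand is zero if $h\alpha$ has stopped. If $h$ ends at an index $k\ge k_0$ and $P_h(E)>0$, then some run in $E$ extends $h$, so Lemma 3 applies to it.

Consider histories $h_\nu$ ending at indices at least $k_0$, with last iterates $X_\nu$ and directions $D_\nu$. We say that they are *trapped, with scales $\rho_\nu>0$ and limit $(x,d)$*, if
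$$P_{h_\nu}(E)\to1,\qquad\rho_\nu\to0,\qquad(X_\nu,D_\nu)/\rho_\nu\to(x,d),\qquad x\ne0.$$
Let $\mathcal L$ be the set of all such limits. For $(x,d)\in\mathcal L$, write $G=Hx$. We call $(x,d)$ a *restart pair* if $d=-G$.

The next lemma shows that $d^THd>0$ on $\mathcal L$. We may therefore define
$$\alpha^*=-\frac{G^Td}{d^THd},\qquad I(x,d)=[\tau_-\alpha^*,\ \tau_+\alpha^*].$$
These are the exact step and the set of WWP steps for the quadratic $Q(z)=z^THz/2$. If $\alpha\in I(x,d)$ and $x^+=x+\alpha d\ne0$, put
$$G^+=Hx^+,\qquad Y=G^+-G,\qquad d^+=-G^++\beta d,$$
where $\beta$ is computed from $G,G^+,d$ by (6). We call $(x^+,d^+)$ a *successor* of $(x,d)$. It depends continuously on $(x,d,\alpha)$.

**Lemma 4.** *The set $\mathcal L$ has the following properties.*

- *(a) It is nonempty, invariant under positive scaling, and closed in $\{(x,d):x\ne0\}$.*
- *(b) Its elements satisfy $G^Td\le-M\|G\|^2$ and $d^THd>0$. For a restart pair, $x$ lies in the positive subspace of $H$.*
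- *(c) Let $(x^+,d^+)$ be the successor of $(x,d)\in\mathcal L$ with step $\alpha$. Any trapped sequence with limit $(x,d)$ has a subsequence that extends, by steps $\alpha_\nu\to\alpha$, to a trapped sequence with the same scales and limit $(x^+,d^+)$. Thus successors belong to $\mathcal L$. Moreover, the points $x$ remain bounded along any chain of successors.*
- *(d) Suppose that pairs in $\mathcal L$ converge to a pair in $\mathcal L$ and have successors with $x_\nu^+\to0$. Then $(z,-Hz)\in\mathcal L$ for every accumulation point $z$ of $x_\nu^+/\|x_\nu^+\|$.*

*Proof.* (a) By Lévy's zero–one law, the conditional probability of $E$ given the first $k$ steps tends to $1$ almost surely on $E$. Choose a run in $E$ with this property. By Lemma 3(c), a subsequence of $(x_k,d_k)/\|x_k\|$ converges, so $\mathcal L\ne\emptyset$. Scaling invariance is immediate, and closedness follows by a diagonal argument.

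(b) The descent inequality is the limit of (9). In particular, $d\ne0$. Put $a=(C+2)\|x\|/\|d\|$. For large $\nu$, a step $\alpha>a$ gives $\|X_\nu+\alpha D_\nu\|>C\|X_\nu\|$. By Lemma 3(a),
$$P_{h_\nu\alpha}(E)=0\qquad\text{for every WWP step }\alpha>a.\tag{18}$$
Hence there are WWP steps $\alpha_\nu\le a$. Let $\alpha$ be a subsequential limit of them. Passing to the limit in (4) gives $\alpha\, d^THd\ge(1-\sigma)|G^Td|>0$.

Dividing Lemma 3(b) by $\rho_\nu$ and passing to the limit gives $|e^Tx|\le C|e^T(d+G)|$. This proves the assertion about restart pairs.

(c) Let $W^\nu$ be the set $W_k$ belonging to $h_\nu$. By (17) and (18),
$$c\,\frac{|W^\nu\cap(a,\infty)|}{|W^\nu|}\le1-P_{h_\nu}(E)\to0.$$
So $|W^\nu|\le2a$ for large $\nu$.

Let $J$ be a compact interval of positive length in the interior of $I(x,d)$. The functions $f(\rho_\nu z)/\rho_\nu^2$ converge to $Q$ in $C^1$ on bounded sets. Therefore
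$$\frac{f(X_\nu+tD_\nu)-f(X_\nu)}{t\rho_\nu^2}\to G^Td+\frac t2\,d^THd$$
uniformly for $0<t\le\max J$. For large $\nu$, it follows that (3) holds on all of $(0,\max J]$, so the bracket endpoint $b_k$ exceeds $\max J$. Likewise, (4) holds on $J$. Thus $J\subset W^\nu$ and $K_{h_\nu}(J)\ge c|J|/(2a)$.

By (17), some $\alpha_\nu\in J$ satisfies
$$1-P_{h_\nu\alpha_\nu}(E)\le\frac{2a}{c|J|}\big(1-P_{h_\nu}(E)\big)\to0.$$
Let $J$ shrink towards $\alpha$ and take a diagonal subsequence. Formula (6) is unchanged when its three vectors are scaled together, and it is continuous at $(G,G^+,d)$. Hence the extended histories have limit $(x^+,d^+)$.

Repeating this extension finitely many times and applying Lemma 3(a) bounds every point of a chain by $C\|x\|$.

(d) By (9), $\|d_\nu^++G_\nu^+\|\le2\|G_\nu^+\|^2\|d_\nu\|/\|G_\nu\|^2=o(\|x_\nu^+\|)$. Now apply (a) and (c). □

Lemma 4 lets us choose WWP steps for $Q$ freely without leaving $\mathcal L$. We first use this freedom to make the method restart by itself.

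**Lemma 5.** *The set $\mathcal L$ contains a restart pair.*

*Proof.* Suppose not. Then $x+\alpha d\ne0$ for all $(x,d)\in\mathcal L$ and $\alpha\in I(x,d)$. Otherwise, steps approaching $\alpha$ would give a restart pair by Lemma 4(d).

Define $\alpha^\circ=-G^THd/\|Hd\|^2$ and $q=\alpha^\circ/\alpha^*$. Since $Y=\alpha Hd$,
$$(G^+)^TY=\alpha(\alpha-\alpha^\circ)\|Hd\|^2,\qquad\|G^+\|^2-\|G\|^2=\Big(1-\frac{2\alpha^\circ}{\alpha}\Big)\|Y\|^2.\tag{19}$$
If $q\in[\tau_-,\tau_+]$, the step $\alpha^\circ$ gives $\beta^{\rm HS}=0$ and hence a restart pair. So every pair is either *low* ($q<\tau_-$) or *high* ($q>\tau_+$). By continuity on the interval $I(x,d)$, all successors of a given pair have the same type.

Also, after an exact step the new pair satisfies $G^Td=-\|G\|^2$. For any pair with this property,
$$q=\frac{(-G^THd)(d^THd)}{\|G\|^2\|Hd\|^2}.\tag{20}$$

*Step 1: the successors of a low pair are low.* Take $\alpha=\alpha^*>\alpha^\circ$. By (19), $\beta^{\rm HS}=(G^+)^THd/d^THd>0$, so
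$$(d^+)^THd=(\beta-\beta^{\rm HS})\,d^THd\le0.\tag{21}$$
Consequently,
$$0<(d^+)^THd^+=-(G^+)^THd^++\beta\,d^THd^+\le-(G^+)^THd^+.$$
By (20) and the Cauchy–Schwarz inequality, $q^+\le1$. This successor is not high, so all successors are low.

*Step 2: there is no low pair.* Starting from a low pair, always take $\alpha=\tau_+\alpha^*$. All pairs of the resulting chain are low, and (19) gives
$$\|G^+\|^2-\|G\|^2\ge(1-2\tau_-/\tau_+)\|Y\|^2.$$
The coefficient is positive by (16). The points of the chain are bounded, so $Y\to0$, while $\|G\|$ is nondecreasing. The one-step inequalities (10) and (12) apply to these WWP steps for $Q$. By (10), $r=\|d\|/\|G\|$ stays bounded. This contradicts the second inequality in (12).

*Step 3: not all pairs are high.* Suppose that they are, and consider a chain of exact steps. From its second pair on, $G^Td=-\|G\|^2$, and (20) gives $q\le r$. Put
$$\omega=\frac{\|d+G\|}{\|G\|}=\sqrt{r^2-1},\qquad t=\frac{\|G^+\|}{\|G\|},$$
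and let $\theta$ be the angle between $G$ and $G^+$.

Since $\alpha^*<\alpha^\circ$, (19) gives $(G^+)^TY<0$, that is, $t<\cos\theta$. Since $d^TY=\|G\|^2$, (9) gives
$$\beta\le t(\cos\theta-t)\qquad\text{and}\qquad\beta\le t^2.$$
Adding these yields $2\beta\le t\cos\theta$.

The component of $G$ orthogonal to $d$ has norm $\|G\|\omega/r$, and $G^+\perp d$. Hence $r\cos\theta\le\omega$, and
$$\omega^+=\beta r/t\le\omega/2.$$
Thus $r\to1$ along the chain, and eventually $q\le r<\tau_+$. This is a contradiction.

Steps 2 and 3 are incompatible, which proves the lemma. □

Next we remove eigencomponents one at a time. We use a classical fact [1]. Let linear CG be applied to a positive definite quadratic, with an initial error that has nonzero components in exactly $m$ eigenspaces. Then its gradients are mutually orthogonal, and it reaches the minimizer in exactly $m$ steps.

**Lemma 6.** *The set $\mathcal L$ contains a pair $(v,-Hv)$ in which $v$ is an eigenvector of $H$ with a positive eigenvalue.*

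*Proof.* Among the restart pairs in $\mathcal L$, choose one whose point $x$ has nonzero components in the fewest eigenspaces. Call these components $v_1,\dots,v_m$, and let $V$ be their span. By Lemma 4(b), $H$ is positive definite on $V$. Suppose that $m\ge2$.

Take exact steps from this pair. When $G^+\perp G$, $G^+\perp d$, and $G^Td=-\|G\|^2$, both terms in (6) equal $\beta^{\rm FR}$. By induction, the resulting pairs $(x^{(j)},d^{(j)})$, $1\le j\le m$, are those of linear CG on $V$. They belong to $\mathcal L$, and the exact step from the last one reaches $0$.

Now shorten step $m-1$ by the factor $1-\varepsilon$, where $\varepsilon>0$ is small. This gives a pair $(\tilde x,\tilde d)\in\mathcal L\cap(V\times V)$ that tends to $(x^{(m)},d^{(m)})$ as $\varepsilon\to0$. The shortened step stops before the line minimizer. Its HS parameter is positive by continuity, so (21) applies. Therefore
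$$\tilde x^THd^{(m-1)}<0,\qquad\tilde d^THd^{(m-1)}\le0.\tag{22}$$

Choose $i$ with $v_i^Td^{(m)}\ne0$, and put
$$\tilde\alpha=-\frac{v_i^T\tilde x}{v_i^T\tilde d},\qquad z_\varepsilon=\tilde x+\tilde\alpha\tilde d.$$
As $\varepsilon\to0$, the number $\tilde\alpha$ tends to the exact step at $(x^{(m)},d^{(m)})$. So $z_\varepsilon\to0$, and by (16), $\tilde\alpha\in I(\tilde x,\tilde d)$ for small $\varepsilon$. By (22), $z_\varepsilon^THd^{(m-1)}<0$, so $z_\varepsilon\ne0$.

By construction, $z_\varepsilon\in V\cap v_i^\perp$. Lemma 4(d) now gives a restart pair with at most $m-1$ components, contradicting the choice of $m$. □

**Lemma 7.** *Let the line search be randomized, and let $\delta<1/2$. If the saddle $0$ is coupled, then with probability one the run does not converge to it.*

*Proof.* It suffices to show that $P(E)=0$ for every $k_0$. Suppose that $P(E)>0$, and take $v$ from Lemma 6. Choose a unit vector $e$ with $He=-\lambda_ee$, $\lambda_e>0$, that satisfies (8).

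We claim that every trapped sequence whose limit $(x,d)$ consists of two multiples of $v$ satisfies
$$e^TX_\nu=o(\rho_\nu^2),\qquad e^TD_\nu=o(\rho_\nu^2).\tag{23}$$
Put $A_\nu=|e^TX_\nu|+|e^TD_\nu|+\rho_\nu^2$. If (23) fails, then along a subsequence
$$(e^TX_\nu,\ e^TD_\nu)/A_\nu\to(\xi,\zeta)\ne(0,0).$$

Since $x$ and $d$ are parallel, $x+\alpha^*d=0$. Each $\alpha\in I(x,d)\setminus\{\alpha^*\}$ therefore gives a successor with $x^+=(\alpha-\alpha^*)d$. By (9), its parameter satisfies $\beta=O((\alpha-\alpha^*)^2)$.

Extend the histories by Lemma 4(c), and denote the new iterates, directions, and CG parameters by $X_\nu^+$, $D_\nu^+$, and $\beta^\nu$. Lemma 3(b), applied at the new index, gives
$$|e^TX_\nu+\alpha_\nu e^TD_\nu|\le C\big(\|X_\nu^+\|^2+\beta^\nu|e^TD_\nu|\big).$$
Divide by $A_\nu$ and pass to the limit:
$$|\xi+\alpha\zeta|\le C(\|x^+\|^2+\beta)=O\big((\alpha-\alpha^*)^2\big).$$
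An affine function that vanishes to second order is zero. Hence $\xi=\zeta=0$, a contradiction. This proves (23).

Now take a trapped sequence with limit $(v,-Hv)$, and extend it by Lemma 4(c) with some $\alpha\ne\alpha^*$. The new limit again consists of multiples of $v$, with $x^+=tv$ for some $t\ne0$. Thus (23) holds both before and after the step. On the other hand, (2) and Taylor's formula give
$$e^TD_\nu^+=\lambda_e\,e^TX_\nu^+-\tfrac12D^3f(0)[e,X_\nu^+,X_\nu^+]+\beta^\nu e^TD_\nu+o(\rho_\nu^2).$$
Dividing by $\rho_\nu^2$ and passing to the limit yields $t^2D^3f(0)[e,v,v]=0$. This contradicts (8). □

We can now state the convergence theorem. Part (c) is the main result.

**Theorem 1.** *Let $\{x_k\}$ be generated by Algorithm 1, with $g(x_1)\ne0$.*

- *(a) Under Assumption 1(i), every infinite run satisfies $\liminf_k\|g_k\|=0$.*
- *(b) Under Assumption 1(i)–(ii), every infinite run converges to a critical point.*
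- *(c) Under Assumption 1(i)–(iii), let $\delta<1/2$ and let the line search be randomized. Then, with probability one, the run is infinite and converges R-linearly to a point $x^*$ with*
$$g(x^*)=0,\qquad\nabla^2f(x^*)\succ0.$$

*Proof.* Parts (a) and (b) follow from Lemma 2.

For (c), the critical points in the compact set $\Omega$ are isolated, so there are finitely many. The stepsize laws are atomless, so almost surely no iterate is critical and the run is infinite. By (b), it converges to a critical point $x^*$. By Lemma 7, almost surely $x^*$ is not a saddle. Hence $\nabla^2f(x^*)\succ0$.

It remains to prove the rate. On a ball about $x^*$, the eigenvalues of the Hessian lie in some interval $[\mu,L]$ with $\mu>0$. For large $k$, (9) gives
$$\beta_k\|d_{k-1}\|\le\frac{\|g_k\|\|y_{k-1}\|\|s_{k-1}\|}{s_{k-1}^Ty_{k-1}}\le\frac L\mu\|g_k\|.$$
So $r_k\le R:=1+L/\mu$. By (12) and $\|y_k\|\le L\|s_k\|$,
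$$f(x_k)-f(x_{k+1})\ge\kappa\|g_k\|^2\ge2\mu\kappa\big(f(x_k)-f(x^*)\big),\qquad\kappa=\frac{\delta(1-\sigma)M^2}{LR^2}.$$
Thus $f(x_k)-f(x^*)$ eventually decreases geometrically. The bound $\mu\|x_k-x^*\|^2\le2(f(x_k)-f(x^*))$ completes the proof. □

The rate is asymptotic. The theorem does not bound the time spent near a saddle or the cost of the line search, and part (c) does not cover degenerate critical points.

## 4. Genericity and Examples

We first show that the conditions on the critical points hold for almost every cubic perturbation of a given objective. The proof is a standard transversality argument.

**Proposition 1.** *Let $f\in C^3(\mathbb R^n)$. For Lebesgue-almost every polynomial $p$ of degree at most three, the critical points of $f+p$ are nondegenerate and have distinct values, and all its saddles are coupled.*

*Proof.* We may ignore the constant term of $p$. Consider pairs $(H,T)$ consisting of a symmetric matrix and a symmetric trilinear form. Call such a pair *bad* if $H$ is singular, or $H$ has a repeated eigenvalue, or $T[e,v,v]=0$ for two orthogonal unit eigenvectors $e,v$ of $H$.

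The bad pairs form a closed set. This set is null, because for nonsingular $H$ with simple spectrum the bad $T$ form finitely many hyperplanes. By Fubini's theorem, the set
$$Z=\{(z,S,U):(\nabla^2f(z)+S,\ D^3f(z)+U)\text{ is bad}\}$$
is null.

Send $(z,S,U)$ to the polynomial whose first three derivatives at $z$ are $-g(z)$, $S$, and $U$. This is a $C^1$ map between spaces of equal dimension, so the image of $Z$ is null. For $p$ outside this image, every critical point of $f+p$ is nondegenerate and every saddle is coupled.

By the implicit function theorem, pairs of distinct nondegenerate critical points are covered by countably many $C^1$ branches $z(p)\ne z'(p)$, defined on open sets of polynomials. On each branch, the difference of the two critical values has gradient $z(p)-z'(p)\ne0$ with respect to the linear coefficients of $p$. Its zero set is therefore null. □

In particular, suppose that $f\in C^3$ and $f(x)/\|x\|^3\to\infty$ as $\|x\|\to\infty$. Then for almost every $p$, the function $f+p$ satisfies Assumption 1 for every starting point.

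We report no numerical experiments. Instead, two examples show the role of the hypotheses in Theorem 1(c).

**Example 1 (randomness cannot be omitted).** Let $0$ be any nondegenerate saddle whose largest Hessian eigenvalue $\lambda_{\max}$ is positive. Let $f(0)=0$ and $\delta<1/2$. Choose $x_1$ to maximize $f$ on the sphere $\|x\|=\rho$. Then $g_1=\mu x_1$ for some $\mu$, and as $\rho\to0$,
$$\mu\to\lambda_{\max},\qquad f(x_1)/\rho^2\to\lambda_{\max}/2.$$
For small $\rho$, the step $\alpha_1=1/\mu$ satisfies (3) and (4), and it gives $x_2=0$. So a particular choice of WWP step stops the method at the saddle, whether or not the saddle is coupled.

**Example 2 (coupling cannot be omitted).** For $|a|\le1/8$, consider the coercive function
$$f_a(z,w)=\frac{z^2}2+\frac{z^4}4+az^2w+\frac{w^4}4+\frac{w^3}3-w^2.$$
A critical point with $z\ne0$ would satisfy $z^2=-1-2aw$, so that $|w|>4$. It would also satisfy $w^3+w^2-(2+2a^2)w-a=0$, which has no such root.

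The critical points are therefore $(0,0)$, $(0,1)$, and $(0,-2)$. Their values are $0$, $-5/12$, and $-8/3$. Their Hessians are $\operatorname{diag}(1,-2)$, $\operatorname{diag}(1+2a,3)$, and $\operatorname{diag}(1-4a,6)$. The origin is the only saddle, and it is coupled exactly when $a\ne0$.

If $a=0$, every run started on the line $w=0$ stays on that line. By Lemma 2, it stops at the saddle or converges to it. If $0<|a|\le1/8$, then Assumption 1 holds. With $\delta<1/2$ and a randomized line search, the method then converges almost surely to $(0,1)$ or $(0,-2)$ from every noncritical starting point.
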